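# A PARAMETRIC METHOD AND A COMPLEXITY CLASSIFICATION FOR CONVEX PROGRAMMING PROBLEMS WITH OVERLAPPING CONVEX MULTIPLICATIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** One parameter turns a convex program with a constraint $f_1f_2\le b$ on two positive convex functions into a family of convex programs. We ask how many parameters are needed for a system of constraints $f_if_j\le b_{ij}$ along the edges of a graph. For semialgebraic families, the worst-case answer is the largest number $r$ of disjoint constraints that can be the only active ones. This number can be 1 for arbitrarily large complete graphs. For a fixed system and a fixed range of the factors, $O(\epsilon^{-r/2})$ convex programs give an $\epsilon$-optimal solution. Under the strong exponential time hypothesis, the exponent $r/2$ is optimal for every system with rational right-hand sides, even for linear data.

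For linear data, unit right-hand sides and factors in a fixed range $[1/\rho,\rho]$, we also classify all hereditary classes of graphs into four cases. The first has a fully polynomial scheme. The second has a polynomial scheme, whose degree must be of order $\epsilon^{-1/2}$ under the exponential time hypothesis. In the other two, unless P = NP, the least factor of constraint violation attainable in polynomial time is exactly $(\rho+1)^2/(4\rho)$ and $(\rho^2+1)^2/(4\rho^2)$, respectively.

## 1 Introduction

Our aim is to measure the nonconvexity of the problem

$$(1.1)\qquad \text{P}\ \left|\begin{array}{ll}\text{minimize}& f_0(x)\\ \text{subject to}& x\in X,\\ & f_i(x)\cdot f_j(x)\le b_{ij},\quad ij\in E.\end{array}\right.$$

Here $G=(V,E)$ is a simple graph on $V=\{1,\dots,p\}$ with $m\ge1$ edges, and the constants $b_{ij}$ are positive. The set $X\subset R^n$ is compact and convex. The functions $f_0,\dots,f_p:R^n\to R$ are convex, and $f_1,\dots,f_p$ are positive on $X$. We call $(G,b)$ the *system* of P.

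Kuno, Konno and Yamamoto [16] treated a single edge. They replaced $f_1f_2\le1$ by $f_1\le1/\xi$ and $f_2\le\xi$, and searched over the parameter $\xi$. On a fixed range, this gives an $\epsilon$-optimal solution after $O(1/\epsilon)$ convex programs. Matsui [18] proved that the exact problem is NP-hard even for linear data.

Several constraints can be handled in three known ways. One can introduce variables for each constraint, as Kuno, Konno and Irie [15] do. One can put a grid on the values of the functions, as in the approximation schemes for multiplicative objectives [8,20]. Or one can fix the factors in a vertex cover of $G$ [5,12]. Each approach searches a space whose dimension is at least the vertex cover number $\tau(G)$.

We show that the right dimension is a number $r=r(G,b)$ that depends on the right-hand sides as well as on the graph. It is at most the matching number of $G$, and hence at most $\tau(G)$. The gap can be arbitrarily large: for the complete graph with $b\equiv1$ we have $\tau=p-1$ and $r=1$. Whenever $r$ is bounded, we obtain a fully polynomial scheme for linear data, however many factors and constraints there are.

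Under the strong exponential time hypothesis, our exponent $r/2$ is optimal for each individual rational system. In particular, $1/2$ is then the optimal exponent for the linear problem PL of [16].

The number $r$ is known in other settings, including tight spans [10], tropical rank [9] and ordered matchings [7]. To our knowledge, its role in optimization, the running time lower bounds and the classification are new. Borrowed tools are credited where they are used.

Section 2 constructs master problems with at most $r$ parameters and shows that fewer do not suffice. Section 3 derives the algorithm, and Section 4 proves the lower bound. Section 5 takes $b\equiv1$ and determines what remains possible when $r$ is unbounded.

## 2 Problem with Several Convex Multiplicative Constraints

We assume that a number $\rho>1$, called the *range*, is known such that

$$(2.1)\qquad 1/\rho\le f_i(x)\le\rho,\qquad \forall x\in X,\ \forall i\in V.$$

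Let $F$ be the feasible region of P. As in [16], a point $x\in X$ is *$\epsilon$-feasible* if $f_i(x)f_j(x)\le(1+\epsilon)b_{ij}$ for all $ij\in E$. It is *$\epsilon$-optimal* if, in addition, $f_0(x)$ is at most the optimal value of P, which is $+\infty$ when $F=\emptyset$. To *solve* P *with tolerance* $\epsilon$ is to return such a point or to report correctly that $F=\emptyset$.

An instance is *linear* if $X$ is a polytope given by inequalities, all functions are affine, and all data are rational. Its encoding length is denoted by $S$. For such an instance, linear programming gives a range with $\log\rho=S^{O(1)}$.

### 2.1 Master problem

Let

$$\Xi=\{\xi\in R^V\mid \xi>0,\ \xi_i\xi_j\le b_{ij}\ \ \forall ij\in E\},\qquad Z(\xi)=\{x\in R^n\mid f_i(x)\le\xi_i\ \ \forall i\in V\}.$$

An edge $ij$ is *tight* at $\xi\in\Xi$ if $\xi_i\xi_j=b_{ij}$, and *slack* otherwise. A matching $M$ is *isolated* if there is a *witness* $\xi\in\Xi$ whose tight edges are exactly those of $M$. Define

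$$(2.2)\qquad r=r(G,b)=\max\{|M|\mid M\text{ is an isolated matching}\}.$$

A single edge is always isolated, so $r\ge1$. For the 4-cycle with edges $13,14,23,24$, we have $r=1$ if $b_{13}b_{24}=b_{14}b_{23}$, and $r=2$ otherwise.

**Lemma 2.1** *Let $i_1j_1,\dots,i_kj_k$ be disjoint edges that are tight at $\xi\in\Xi$. Suppose that no tight edge joins $i_a$ to $i_c$ or $j_c$ with $c<a$. Then these edges form an isolated matching, and so $k\le r$.*

*Proof:* Take $t>1$ close to 1. Multiply $\xi_{i_a}$ by $t^a$ and divide $\xi_{j_a}$ by $t^a$, for every $a$. The $k$ edges stay tight. For $c<a$, the products $\xi_{j_a}\xi_{i_c}$ and $\xi_{j_a}\xi_{j_c}$ strictly decrease. Any edge from $i_a$ to $i_c$ or $j_c$ was slack, and it stays slack by continuity. Finally, make all remaining coordinates so small that every edge meeting them is slack. □

Let $T$ be the set of componentwise maximal points of the compact set $\Xi\cap[1/\rho,\rho]^V$. If $x\in F$, then $(f_i(x))_{i\in V}$ belongs to this compact set and lies below a maximal point. Hence

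$$(2.3)\qquad F=\bigcup_{\xi\in T}\,[X\cap Z(\xi)].$$

No single coordinate of $\xi\in T$ can be raised, so

$$(2.4)\qquad \xi_v=\min\{\rho,\ \min_{w:\,vw\in E}b_{vw}/\xi_w\},\qquad\forall v\in V.$$

Let $M$ be a matching with vertex set $V(M)$, and let $z\in R^M$ be positive. For $e=ij\in M$ with $i<j$, put $\zeta_i=b_{ij}/z_e$ and $\zeta_j=z_e$. Define

$$(2.5)\qquad \xi_v(M,z)=\min\{\rho,\ \min_{w\in V(M):\,vw\in E}b_{vw}/\zeta_w\},\qquad v\in V.$$

An empty minimum is $+\infty$.

**Lemma 2.2** *Every $\xi\in T$ equals $\xi(M,z)$ for some matching $M$ with $|M|\le r$ and some $z\in[1/\rho,\rho]^M$.*

*Proof:* We grow a matching $M$ of tight edges, starting from the empty one. Call $v$ *settled* if $\xi_v=\rho$ or a tight edge joins $v$ to a vertex of $V(M)$. Every vertex of $V(M)$ is settled by its partner.

If $i$ is unsettled, (2.4) gives a tight edge $ij$. Neither $i$ nor $j$ belongs to $V(M)$, and we append $ij$ to $M$. The resulting sequence satisfies the hypothesis of Lemma 2.1. Therefore all vertices are settled after at most $r$ steps.

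Choose $z$ so that $\zeta=\xi$ on $V(M)$. Every term in (2.5) is at least $\xi_v$, and one of them equals $\xi_v$ because $v$ is settled. □

The master problem associated with $M$ is

$$\text{MP}(M)\ \left|\begin{array}{ll}\text{minimize}& f_0(x)\\ \text{subject to}& x\in X\cap Z(\xi(M,z)),\\ &\xi(M,z)\in\Xi,\quad z\in[1/\rho,\rho]^M.\end{array}\right.$$

It is a convex program for each fixed $z$.

**Theorem 2.3** *A point $x$ is feasible for* P *if and only if $(x,z)$ is feasible for* MP$(M)$ *for some $z$ and some matching $M$ with $|M|\le r$.*

*Proof:* Necessity follows from (2.3) and Lemma 2.2. Sufficiency holds because $X\cap Z(\xi)\subset F$ for every $\xi\in\Xi$. □

In the coordinates $-\ln\xi_i$, passing to maximal points is a variant of the tight span construction, whose dimension Dress [10] described by matchings. If $G$ is complete bipartite, strict complementarity shows that a matching is isolated exactly when it is the unique minimum assignment of its square submatrix of $(\ln b_{ij})$. Thus $r$ is then the tropical rank [9]. For general polyhedra, Eppstein and Löffler [11] proved the related fact that bounded faces are few when they all have small dimension. Our proofs do not depend on these results.

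### 2.2 Necessity of $r$ parameters

Fix an isolated matching $\{i_1j_1,\dots,i_rj_r\}$ with witness $\xi^0$. For $y,y'\in R^r$, let $\xi^0[y,y']$ be obtained from $\xi^0$ by multiplying coordinate $i_c$ by $y_c$ and coordinate $j_c$ by $y'_c$. By continuity there are $\eta\in(0,1)$ and $\rho_0>1$ with the following property:

> (2.6) If all $y_c,y'_c$ lie in $[1-\eta,1/(1-\eta)]$, then $\xi^0[y,y']$ lies in $[1/\rho_0,\rho_0]^V$ and satisfies every constraint outside the matching.

The constraint on $i_cj_c$ becomes $y_cy'_c\le1$. If $b$ is rational, we may take $\xi^0$ and $\eta$ rational.

A *$k$-parameter family* is a subset of $R^k\times R^n$ whose slices in $R^n$ are convex. We require such families to be semialgebraic, since an arbitrary bijection would merge any number of parameters into one. The families in Theorem 2.3 are semialgebraic whenever the data are.

**Theorem 2.4** *Let $X=[1/\rho_0,\rho_0]^V$ and $f_i(x)=x_i$ for $i\in V$.*

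(i) *If $F$ is the union of the slices of finitely many semialgebraic $k$-parameter families, then $k\ge r$.*

(ii) *Every cover of $F$ by convex sets of $\epsilon$-feasible points has at least $(\eta/(4\sqrt\epsilon))^r$ members.*

*Proof:* We use a midpoint argument, as in [17]. The points $\xi^0[y,1/y]$ with $y\in[1,1+\eta]^r$ form an $r$-dimensional semialgebraic set $\Sigma\subset F$. At the midpoint of the points given by $y$ and $\bar y$, the product on $i_cj_c$ equals $b_{i_cj_c}$ times

$$1+\frac{(y_c-\bar y_c)^2}{4y_c\bar y_c}\ \ge\ 1+\frac{(y_c-\bar y_c)^2}{16}.$$

(i) A convex subset of $F$ therefore contains at most one point of $\Sigma$. So $\Sigma$ is a finite union of semialgebraic images of subsets of $R^k$, and its dimension is at most $k$.

(ii) A convex set of $\epsilon$-feasible points meets $\Sigma$ only for $y$ in a cube of side $4\sqrt\epsilon$. Compare volumes. □

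## 3 Underestimation Method

### 3.1 Underestimator

Let $0<\epsilon\le1$. Let $\theta$ be the power of $1/2$ with $\sqrt\epsilon/2<\theta\le\sqrt\epsilon$, and put $\gamma=1+\theta$. For a positive vector $l\in R^V$, consider the convex program

$$\text{Q}(l)\ \left|\begin{array}{ll}\text{minimize}& f_0(x)\\ \text{subject to}& x\in X,\\ & f_i(x)\le l_i(1+u_i),\quad 0\le u_i\le\theta,\quad i\in V,\\ & l_il_j(1+u_i+u_j)\le b_{ij},\quad ij\in E.\end{array}\right.$$

The last line is McCormick's inequality [19]. Its error is of second order, which permits a mesh of width $\sqrt\epsilon$, as in [22]. A finite set $\mathcal L$ of positive vectors is a *net* if every $\xi\in T$ satisfies $l\le\xi\le\gamma l$ for some $l\in\mathcal L$.

**Lemma 3.1**

(i) *If $(x,u)$ is feasible for* Q$(l)$*, then $x$ is $\epsilon$-feasible for* P.

(ii) *If $\mathcal L$ is a net and $x\in F$, then $(x,u)$ is feasible for* Q$(l)$ *for some $u$ and some $l\in\mathcal L$.*

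*Proof:* (i) The last constraint implies $l_il_j\le b_{ij}$. Hence
$$f_i(x)f_j(x)\le l_il_j(1+u_i+u_j)+l_il_j\theta^2\le(1+\epsilon)b_{ij}.$$

(ii) By (2.3), $x\in Z(\xi)$ for some $\xi\in T$. Choose $l\in\mathcal L$ with $l\le\xi\le\gamma l$, and put $u_i=\xi_i/l_i-1$. Then $l_il_j(1+u_i+u_j)\le\xi_i\xi_j\le b_{ij}$. □

Thus any net solves P with tolerance $\epsilon$. We return the best solution of the problems Q$(l)$, or report $F=\emptyset$ if all of them are infeasible.

### 3.2 Algorithm

Put $L=\lceil\log_2\rho\rceil$ and

$$\Gamma=\{2^a(1+c\theta)\mid a=-L,\dots,L;\ c=0,\dots,1/\theta-1\}.$$

Then $|\Gamma|\le6L/\sqrt\epsilon$, and the intervals $[g,\gamma g]$ with $g\in\Gamma$ cover $[1/\rho,\rho]$. The following algorithm takes $r$, or any upper bound in its place, as input.

**Algorithm A**

*Stage 1* For every matching $M$ with $|M|\le r$ and every $g\in\Gamma^M$, put $\bar\zeta_i=b_{ij}/g_e$ and $\bar\zeta_j=\gamma g_e$ for $e=ij\in M$, $i<j$. Evaluate (2.5) with $\bar\zeta$ in place of $\zeta$, and add the resulting vector to $\mathcal L$.

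*Stage 2* Solve Q$(l)$ for every $l\in\mathcal L$. Return the best solution, or report $F=\emptyset$ if there is none. □

**Theorem 3.2** *Algorithm* A *solves* P *with tolerance $\epsilon\in(0,1]$ by means of at most*

$$(3.1)\qquad \left(7m\lceil\log_2\rho\rceil/\sqrt\epsilon\right)^r$$

*convex programs. On linear instances it takes time $S^{O(r)}\epsilon^{-r/2}\log^{O(1)}(2/\epsilon)$.*

*Proof:* Write $\xi\in T$ as $\xi(M,z)$ by Lemma 2.2. Choose $g\in\Gamma^M$ with $g\le z\le\gamma g$. Then $\zeta\le\bar\zeta\le\gamma\zeta$, so the corresponding vector $l$ satisfies $l\le\xi\le\gamma l$. Hence $\mathcal L$ is a net.

Its size is at most $\sum_{k\le r}(m|\Gamma|)^k\le(1+m|\Gamma|)^r$, which gives (3.1). For linear data, each Q$(l)$ is a linear program of size polynomial in $S$ and $\log(2/\epsilon)$. □

## 4 Computational Complexity

Theorem 2.4 concerns only methods that cover $F$ by convex sets. We now consider arbitrary algorithms, under two standard hypotheses on formulas with $\nu$ variables [13].

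- The *exponential time hypothesis* (ETH) says that, for some $\sigma>0$, 3-SAT cannot be decided in time $O(2^{\sigma\nu})$.
- The *strong exponential time hypothesis* (SETH) says that, for every $\delta>0$, there is $k$ such that $k$-SAT cannot be decided in time $O(2^{(1-\delta)\nu})$.

A linear instance with $f_0=0$ *encodes* a formula at tolerance $\epsilon$ if it is feasible when the formula is satisfiable, and has no $\epsilon$-feasible point otherwise. Solving the instance with that tolerance decides the formula.

### 4.1 One product as many complementarity conditions

Let $q\ge1$ be an integer, $h=\eta2^{-q}$ and $\lambda_a=1-(2^a-1)h$. Thus $1-\eta<\lambda_a\le1$ for $0\le a\le q$. Let $\Pi$ be the polyhedron given by $y_0=y'_0=1$ and, for $a=1,\dots,q$,

$$(4.1)\qquad\begin{array}{ll}s_a+t_a=y'_{a-1}-\lambda_ay_{a-1},&\quad s_a\ge0,\quad t_a\ge0,\\[2pt] y_a=y_{a-1}+s_a/\lambda_a,&\quad y'_a=y'_{a-1}-s_a.\end{array}$$

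Stage $a$ moves the point $(y,y')$ along the segment towards $(y'/\lambda_a,\lambda_ay)$, which has the same product. This is a hyperbolic version of the reflection constructions in [4,14].

**Lemma 4.1**

(i) *On $\Pi$ we have $1\le y_a\le1/\lambda_a$, $\ \lambda_a\le y'_a\le1$ and $h\le s_a+t_a\le1$.*

(ii) *On $\Pi$ we have $y_qy'_q=1+\sum_{a=1}^q s_at_a/\lambda_a$.*

(iii) *For every $A\subset\{1,\dots,q\}$, some point of $\Pi$ has $t_a=0$ for $a\in A$ and $s_a=0$ for $a\notin A$.*

*Proof:* (i) The sequence $y_a$ is nondecreasing and $y'_a$ is nonincreasing. Hence $y_a\ge1$, $y'_a\le1$ and $s_a+t_a\le1$. By (4.1),
$$\lambda_ay_a=y'_{a-1}-t_a\le1,\qquad y'_a=\lambda_ay_{a-1}+t_a\ge\lambda_a.$$
Since $\lambda_a=2\lambda_{a-1}-1-h$, we obtain

$$(4.2)\qquad y'_{a-1}-\lambda_ay_{a-1}\ \ge\ \frac{\lambda_{a-1}^2-\lambda_a}{\lambda_{a-1}}=\frac{(1-\lambda_{a-1})^2+h}{\lambda_{a-1}}\ \ge\ h.$$

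(ii) Sum the identities
$$y_ay'_a-y_{a-1}y'_{a-1}=s_a(y'_{a-1}-\lambda_ay_{a-1}-s_a)/\lambda_a=s_at_a/\lambda_a.$$

(iii) Inequality (4.2) uses only the first $a-1$ stages. So any solution of those stages can be extended with $s_a=0$, and also with $t_a=0$. □

### 4.2 Optimality of the exponent

**Theorem 4.2** *Fix any system $(G,b)$ with rational $b$, and assume* SETH. *For no $\delta>0$ can the linear instances with this system be solved, for all tolerances $\epsilon\in(0,1]$, in time $S^{O(1)}\epsilon^{-r/2+\delta}$. This holds even for $f_0=0$ and the constant range $\rho_0$ of* (2.6).

*Proof:* We may assume $\delta<r/2$. Take a $k$-CNF formula, pad it to $\nu=rq$ variables, and divide the variables into $r$ blocks of size $q$. Give each block a copy of $\Pi$. The *value* of the $a$-th variable of a block is $s_a$, and the value of its negation is $t_a$.

Let $X$ be the product of the $r$ copies, with one more inequality for each clause: the values of its literals sum to at least $h$. Let $(f_v)_{v\in V}=\xi^0[y,y']$, where the $c$-th components of $y$ and $y'$ are the outputs $y_q$ and $y'_q$ of copy $c$. By Lemma 4.1(i) and (2.6), the range is $\rho_0$, and the constraints outside the matching hold throughout $X$. Put $\epsilon=h^2/(2k^2)$.

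Suppose the formula has a satisfying assignment. Lemma 4.1(iii) gives a point at which every false literal has value 0. Every true literal has value at least $h$ by (i), so this point lies in $X$. It is feasible by (ii).

Conversely, take an $\epsilon$-feasible point. By (ii), $s_at_a\le\epsilon<(h/k)^2$ for every $a$ in every copy. So no literal and its negation both have value at least $h/k$. Every clause contains a literal of value at least $h/k$. Making all such literals true satisfies the formula.

The instance therefore encodes the formula. Its size is polynomial in $\nu$, and $1/\epsilon=O(4^q)$. The assumed algorithm would decide $k$-SAT in time $2^{(1-2\delta/r)\nu}\nu^{O(1)}$ for every fixed $k$, contrary to SETH. □

## 5 Classification of the Graphs

In this section $b\equiv1$, the normalization used in [16].

### 5.1 Three matching numbers

Consider a sequence of disjoint edges $i_1j_1,\dots,i_kj_k$ such that $\{i_1,\dots,i_k\}$ is independent. We call it

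- an *ordered* matching [7] if $i_aj_c\notin E$ whenever $c<a$;
- a *pendant* matching if $i_aj_c\notin E$ whenever $c\ne a$;
- an *induced* matching if it is pendant and $\{j_1,\dots,j_k\}$ is also independent.

Let $d(G)$ and $\mu(G)$ be the largest sizes of a pendant and an induced matching, respectively.

**Lemma 5.1** *The number $r(G,1)$ is the largest size of an ordered matching. Hence $\mu\le d\le r$.*

*Proof:* An ordered matching is isolated by Lemma 2.1 at $\xi\equiv1$. Conversely, let $\xi$ be a witness of an isolated matching. Name and order its edges so that $1\le\xi_{i_1}\le\dots\le\xi_{i_k}$. For $c<a$, both $\xi_{i_a}\xi_{i_c}$ and $\xi_{i_a}\xi_{j_c}$ are at least 1. All edges outside the matching are slack, so these pairs are not edges. □

### 5.2 Algorithms for large $r$

Let $K(t)=(t+1)^2/(4t)$ be the Kantorovich constant.

**Theorem 5.2** *Let $b\equiv1$. Then* P *can be solved*

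(i) *with any tolerance $\epsilon\in(0,1]$, by at most $(p+1)^{d\lceil2\log_2\rho/\sqrt\epsilon\rceil}$ convex programs;*

(ii) *with $1+\epsilon=K(\rho)$, by one convex program for each maximal independent set of $G$;*

(iii) *with $1+\epsilon=K(\rho^2)$, by one convex program.*

*Proof:* (i) Take $\gamma$ as in Section 3, and let $B=\lceil\ln\rho/\ln\gamma\rceil$. Since $\log_2\gamma\ge\theta$, we have $B\le\lceil2\log_2\rho/\sqrt\epsilon\rceil$. For $\xi\in T$ and $0\le k<B$, put
$$I_k=\{v\mid\xi_v>\gamma^k\},\qquad D_k=\{v\mid\xi_v<\gamma^{-k}\}.$$
The set $I_k$ is independent. Write $N(\cdot)$ for the set of neighbors. Since $1\le\gamma^k<\rho$, (2.4) gives

$$(5.1)\qquad D_k=N(I_k),\qquad I_k=\{v\mid N(v)\subset D_k\}.$$

As in [3], choose a minimal set $J_k\subset I_k$ with $N(J_k)=D_k$. Each member of $J_k$ has a neighbor adjacent to no other member. These edges form a pendant matching, so $|J_k|\le d$.

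By (5.1), the sets $J_0,\dots,J_{B-1}$ determine all $D_k$ and $I_k$. Define $l_v$ by the first of the following rules that applies:

- $l_v=\gamma^k$ for the largest $k$ with $v\in I_k$;
- $l_v=\gamma^{-k-1}$ for the largest $k$ with $v\in D_k$;
- $l_v=1$.

Because $\rho\le\gamma^B$, we have $l\le\xi\le\gamma l$. Applying these formulas to every sequence of $B$ sets of size at most $d$ therefore gives a net with at most $(p+1)^{dB}$ members.

(ii) For a maximal independent set $I$, minimize $f_0$ over $X$ subject to
$$f_j\le1\quad(j\notin I),\qquad f_i+\rho f_j\le1+\rho\quad(ij\in E,\ i\in I).$$
These constraints imply $f_if_j\le K(\rho)$ on every edge, by the arithmetic–geometric mean inequality. If $x\in F$, the set $\{v\mid f_v(x)>1\}$ is independent and lies in some $I$. Then $x$ satisfies the constraints for that $I$, because $1/y+\rho y\le1+\rho$ on $[1/\rho,1]$.

(iii) Use the standard secant relaxation $f_i+f_j\le\rho+1/\rho$ for $ij\in E$. It holds on $F$ by (2.1), and it implies $f_if_j\le K(\rho^2)$. □

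### 5.3 The four cases

Let $\mathcal G$ be a *hereditary* class of graphs, that is, a class closed under isomorphism and induced subgraphs. Assume that some member has an edge. Let $r^*,d^*,\mu^*$ be the suprema of $r,d,\mu$ over $\mathcal G$.

We define four graphs $H_k^{00},H_k^{01},H_k^{10},H_k^{11}$ on the vertices $i_1,\dots,i_k,j_1,\dots,j_k$. Each has the edges $i_aj_a$. If the first digit is 1, add all edges $i_aj_c$ with $a<c$. If the second digit is 1, add all edges $j_aj_c$.

In an ordered matching, color each pair $a<c$ according to which of $i_aj_c$ and $j_aj_c$ are edges. Ramsey's theorem and heredity give the following fact.

> (5.2) If $r^*=\infty$, then $\mathcal G$ contains one of the four sequences $(H_k)_{k\ge1}$ entirely. If $d^*=\infty$, we may take the first digit to be 0. If $\mu^*=\infty$, we may take both digits to be 0.

The remaining reductions use chords of the hyperbola. For $0<\alpha<\beta$ and $\omega\in[0,1]$, we put on an edge $ij$ the functions
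$$f_i=(1-\omega)\alpha+\omega\beta,\qquad f_j=(1-\omega)/\alpha+\omega/\beta.$$
They satisfy

$$(5.3)\qquad f_if_j=1+4\omega(1-\omega)\,(K(\beta/\alpha)-1).$$

**Lemma 5.3** *Let $r^*=\infty$. Fix $\epsilon>0$ and a rational $t>1$ with $(t-1)^2/t\ge10\epsilon$. Every* 3-CNF *formula with $Bq$ variables is encoded at tolerance $\epsilon$ by an instance with $G\in\mathcal G$ and range $t^B$. The instance can be constructed in time $O((B2^q)^C)$, where $C$ is an absolute constant.*

*Proof:* Divide the variables into $B$ blocks of size $q$. Number the assignments to each block by $e=1,\dots,2^q$. For block $c$, introduce weights $\pi_{ce}\ge0$ with sum 1. The value of a literal is the total weight of the assignments to its block that make it true. Require that the values in each clause sum to at least 1. This defines $X$.

Let $G$ be the graph $H_k\in\mathcal G$ from (5.2), with $k=B2^q$. Index its matching edges by the pairs $(c,e)$ in lexicographic order. On edge $(c,e)$ put the chord with
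$$\alpha=t^{c-1},\qquad\beta=t^c,\qquad\omega=\omega_{ce}=\pi_{c1}+\dots+\pi_{ce}.$$

Given a satisfying assignment, put weight 1 on its restriction to each block. Every $\omega_{ce}$ is then 0 or 1, so $f_{j_a}=1/f_{i_a}$. Moreover, $1\le f_{i_1}\le\dots\le f_{i_k}$. Thus $f_{i_a}f_{j_{a'}}\le1$ for $a\le a'$, and $f_{j_a}f_{j_{a'}}\le1$. The point is feasible.

Conversely, at an $\epsilon$-feasible point, (5.3) gives $\omega_{ce}(1-\omega_{ce})\le1/10$. Hence no $\omega_{ce}$ lies in $[1/8,7/8]$. The partial sums in each block rise from 0 to 1, so one assignment in each block has weight greater than $3/4$. A literal that is false under these assignments has value less than $1/4$. Every clause must therefore contain a true literal. □

We use two more published results.

**(A)** For fixed $\mu^*$, a graph with $\mu(G)\le\mu^*$ has polynomially many maximal independent sets [2]. They can be listed in polynomial time [21].

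**(B)** For every fixed integer $g\ge1$, the following problem is NP-hard [1]. We are given a formula with $2g+1$ literals per clause, and are promised that some assignment makes at least $g$ literals true in every clause. We must find a satisfying assignment.

The link between such problems and linear programs whose variables must avoid an interval is discussed in [6].

**Theorem 5.4** *Fix a rational $\rho>1$. Consider the linear instances with $G\in\mathcal G$, $b\equiv1$ and range $\rho$. Exactly one of the following cases occurs.*

(i) *$r^*<\infty$. Every tolerance $\epsilon\in(0,1]$ is attainable in time $S^{O(r^*)}\epsilon^{-r^*/2}\log^{O(1)}(2/\epsilon)$. Under* SETH*, the exponent $r^*/2$ cannot be lowered.*

(ii) *$d^*<r^*=\infty$. Every fixed tolerance $\epsilon\in(0,1]$ is attainable in time $O(S^\kappa)$ with $\kappa=O(d^*\lceil\ln\rho/\sqrt\epsilon\rceil)$. Under* ETH*, $\kappa=\Omega(\ln\rho/\sqrt\epsilon)$ is necessary as $\epsilon\to0$.*

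(iii) *$\mu^*<d^*=\infty$. A fixed tolerance $\epsilon>0$ is attainable in polynomial time if $1+\epsilon\ge K(\rho)$, and is* NP-*hard to attain otherwise.*

(iv) *$\mu^*=\infty$. The statement of* (iii) *holds with $K(\rho^2)$ in place of $K(\rho)$.*

*Proof:* The cases are exclusive and exhaustive by Lemma 5.1. The algorithms come from Theorems 3.2 and 5.2 together with (A). It remains to prove the lower bounds.

(i) The class contains a graph on $2r^*$ vertices with an ordered matching of size $r^*$. The witness constructed in Lemma 2.1 can be taken arbitrarily close to $\xi\equiv1$. So (2.6) holds with $\rho_0=\rho$ for small $\eta$, and Theorem 4.2 applies.

(ii) Let $\epsilon\le1/100$, and choose a rational $t\in[1+4\sqrt\epsilon,1+5\sqrt\epsilon]$. Then $(t-1)^2/t\ge10\epsilon$. Put
$$B=\lfloor\ln\rho/\ln t\rfloor\ \ge\ \lfloor\ln\rho/(5\sqrt\epsilon)\rfloor,$$
which is positive for small $\epsilon$. By Lemma 5.3, an algorithm with time $O(S^\kappa)$, $\kappa\ge1$, decides 3-SAT on $\nu=Bq$ variables in time $O(2^{C\kappa\nu/B})$. ETH forces $\kappa\ge\sigma B/C$.

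(iii), (iv) Put $(\alpha,\beta)=(1,\rho)$ in case (iii), and $(\alpha,\beta)=(1/\rho,\rho)$ in case (iv). Suppose $1+\epsilon<K(\beta/\alpha)$. By (5.3) there is a constant $\delta>0$ such that $f_if_j\le1+\epsilon$ implies $|\omega-1/2|\ge\delta$. Choose $g$ with $g/(2g+1)>1/2-\delta$.

Take a formula as in (B), with $\nu$ variables. Give its $a$-th variable the value $\omega_a\in[0,1]$, and the negation the value $1-\omega_a$. Define $X$ by requiring that the values in each clause sum to at least $g$. Use the graph $H_\nu$ from (5.2), with the chord for $\omega_a$ on the edge $i_aj_a$. In case (iv) there are no other edges. In case (iii) every other edge has the form $j_aj_c$, and its constraint holds on $X$ because $f_{j_a},f_{j_c}\le1$.

The promised assignment gives a feasible point, so the algorithm must return an $\epsilon$-feasible point. There every clause has a literal of value at least $g/(2g+1)>1/2-\delta$. This value must be at least $1/2+\delta$. Rounding $\omega$ therefore gives a satisfying assignment. □

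Complete graphs, threshold graphs, split graphs and all graphs form an increasing chain of classes that realizes the four cases in order.

The fixed range is essential in the last three cases. Without it, the classification becomes a dichotomy.

**Corollary 5.5** *Consider the linear instances with $G\in\mathcal G$, $b\equiv1$ and unrestricted range. If $r^*<\infty$, they can be solved in time polynomial in $S$ and $1/\epsilon$. If $r^*=\infty$, every fixed tolerance, however large, is* NP-*hard to attain.*

*Proof:* The first statement is Theorem 3.2. For the second, apply Lemma 5.3 with $q=1$ and a sufficiently large integer $t$. □
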